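# Unified Group Fairness over Arbitrary Uncertainty Sets: The Large-Sample Price Is a Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair federated model is often trained by minimizing its worst risk over an uncertainty set $\Lambda$ of weights on $M$ client–attribute cells. The set decides who is protected, but its cost in data has been understood only for special sets such as the simplex. We determine this cost, for large samples, for every uncertainty set, in the model where the server may request fresh examples from any cell. The answer is one number $w(\Lambda)$, the Gaussian width of $\Lambda$ under the best allocation of samples. For nonnegative weights and bounded, 1-Lipschitz convex losses on a domain of radius $D\ge1$, the minimax excess risk with $n$ samples is $\Theta((w(\Lambda)+D)/\sqrt n)$, with universal constants. The upper bound holds for all $n\ge2$. The lower bound holds against all adaptive learners once $n\gtrsim M^2+D^2$, and the threshold $M^2$ cannot be lowered in general. For randomized classifiers from a VC class we also allow signed weights, which covers the standard deviation of group accuracies. For polynomially large $n$ the same width is again the price of fairness, and our bounds match up to a factor $\sqrt{\log 2M}$ on the VC term alone.

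## 1 Introduction

Federated learning (FL) fits one model to data held by many clients, and that model can serve some people much worse than others. F. Zhang et al. (2021) pointed out that this can happen at several levels. A diagnostic model shared by hospitals may fail at one hospital, on one age group across hospitals, or at a hospital that joins later. They split each client's data into cells by sensitive attribute and minimize the worst risk over an uncertainty set of mixtures of cells. Their framework allows any such set. They argue that a narrow set leaves groups unprotected and that a very wide one is too pessimistic, and they settle on all mixtures of cells.

Choosing a set requires knowing what it costs. Existing theory shows that the full simplex on $M$ cells costs roughly $M/\varepsilon^2$ samples beyond ordinary learning. This says little about the sets that arise in unified fairness, where client and attribute groups overlap, possible new clients form an exponentially large family, and disparity is measured by a standard deviation. We therefore ask: *given an arbitrary uncertainty set, how many samples does it take to learn a model that is fair with respect to it?*

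We answer this question in the large-sample regime. Allocate a fraction $q_j$ of the samples to cell $j$, replace the sampling errors by Gaussian noise, measure the largest weighted error over the set, and optimize over $q$. The resulting width $w(\Lambda)$ is both sufficient and necessary. It adds to the complexity of the model class rather than multiplying it, and adaptive sampling cannot improve on it by more than a constant factor.

The contributions are these. (i) For convex losses and every uncertainty set in the simplex, we prove an upper bound for all $n\ge2$ and a matching lower bound for $n\gtrsim M^2+D^2$, with no logarithmic gap (Theorem 1). (ii) For randomized classifiers and signed sets, we prove bounds that match for polynomially large $n$, up to $\sqrt{\log 2M}$ on the VC term (Theorem 2). (iii) We compute the width of the criteria of unified fairness on a balanced grid of $N$ clients and $A$ attribute values. Protecting all clients, all attribute values and new clients with bounded product shifts has $w^2\asymp N\log N+A\log A$, whereas the unified set has $w^2\asymp NA\log(NA)$ (Proposition 3). (iv) We show that the threshold $M^2$ in Theorem 1 is necessary (Proposition 4).

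## 2 Related Work

**Federated Learning and Fairness.** Mohri, Sivek, and Suresh (2019) introduced worst-case mixtures of clients. Their generalization bound for a general set multiplies a $\chi^2$ radius by model complexity and by a log covering number. Deng, Kamani, and Mahdavi (2020) and F. Zhang et al. (2021) gave federated algorithms with local steps. Williamson and Menon (2019) proposed general risk and deviation measures of group losses as fairness criteria.

**Distributionally Robust Optimization.** For the simplex and convex losses, the rate $O(\sqrt{(D^2+M\log M)/n})$ and nearly matching lower bounds are known (Haghtalab, Jordan, and Zhao 2022; Soma et al. 2022; L. Zhang et al. 2023). Soma et al. is the closest work. They formulate the problem for general convex sets and give rates for the simplex and permutahedra, with a lower bound for the simplex. For VC classes, Z. Zhang et al. (2024) and Peng (2024) obtained nearly optimal sample complexity for the worst-group risk. Later work on that criterion treats sampling rounds (Haghtalab, Montasser, and Qiao 2025), label noise (Hanashiro, Shetty, and Jaillet 2026) and decentralized networks (Bai et al. 2026). We know of no matching bounds for general sets. Our classification algorithm takes from Z. Zhang et al. the idea of reusing samples in proportion to the largest weight a group has received. We control these weights by a penalty.

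**Gaussian Widths and Online Learning.** Katz-Samuels et al. (2020) minimize a Gaussian width over designs for pure exploration in bandits. In that field adaptivity can beat the width: a nearly best arm among $M$ can be found without the factor $\log M$ (Even-Dar, Mannor, and Mansour 2006). Width lower bounds are known for estimating a mean in a symmetric norm from i.i.d. data (Depersin and Lecué 2022). Our lower bound must handle both adaptive sampling and asymmetric sets, and it uses the one-dimensional case of Caffarelli's (2000) contraction theorem. Our weight update combines random playout (Rakhlin, Shamir, and Sridharan 2012; Rakhlin and Sridharan 2016) with truncation along a chain (Talagrand 2021).

## 3 Problem Formulation

### 3.1 Preliminary on Federated Sampling

There are $M\ge2$ cells with unknown distributions $P_1,\dots,P_M$. A learner repeatedly names a cell and receives a fresh example from it. It may choose cells adaptively and at random. It has *budget* $n$ if its expected number of requests is at most $n$ for all distributions.

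The risk vector of a model $\theta$ is $L(\theta)$, where $L_j(\theta)=\mathbb E_{z\sim P_j}\ell(\theta,z)$. We consider two settings.

**Convex losses.** Models lie in a compact convex set $\Theta$, in any finite dimension, with $0\in\Theta$ and $\|\theta\|_2\le D$ on $\Theta$. The loss takes values in $[-1,1]$ and is convex and 1-Lipschitz in $\theta$. Other Lipschitz constants are absorbed into $D$ by rescaling.

**Classification.** The class $\mathcal H$ consists of $\pm1$-valued functions and has VC dimension at most $d$, where $d\ge1$. We take it countable to avoid measurability questions. The loss is $\ell(h,(x,y))=-yh(x)$, so the accuracy on cell $j$ is $(1-L_j)/2$. A model is a distribution $\pi$ on $\mathcal H$, and $L(\pi)=\mathbb E_{h\sim\pi}L(h)$.

Throughout, $C$ denotes universal constants and $\asymp$ means equality up to such constants. Products, quotients and roots of vectors are coordinatewise.

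### 3.2 Unified Group Fairness over an Uncertainty Set

An *uncertainty set* is a compact convex set $\Lambda\subset\{\lambda\in\mathbb R^M:\sum_j\lambda_j=1\}$ with more than one point. Put
$$\Phi(v)=\max_{\lambda\in\Lambda}\langle\lambda,v\rangle,\qquad \kappa=\max_{\lambda\in\Lambda}\|\lambda\|_1\ge1 .$$
The set is *nonnegative* if it lies in the simplex, and then $\kappa=1$.

**Problem 1 (Price of an Uncertainty Set).** Given $\Lambda$ and $n$, determine
$$\mathcal E_n=\sup_{\text{model class and loss}}\ \inf_{\text{learners with budget }n}\ \sup_{P_1,\dots,P_M}\Big\{\mathbb E\,\Phi(L(\hat\theta))-\inf_\theta\Phi(L(\theta))\Big\}.$$
We write $\mathcal E_n^{\rm cvx}$ and $\mathcal E_n^{\rm vc}$ for the two settings.

*Remark.* Nonnegative sets give the client-level, attribute-level and unified risks of F. Zhang et al. (2021). Any new client whose distribution is $\sum_j\lambda_jP_j$ with $\lambda\in\Lambda$ has risk at most $\Phi(L(\theta))$. Signed sets give every convex, positively homogeneous criterion with $\Phi(v+t\mathbf 1)=\Phi(v)+t$. Examples are the average or worst risk plus any nonnegative combination of *Disparities*, that is, standard deviations of group risks. The weights on the Disparities need not be small.

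## 4 The Price of an Uncertainty Set

### 4.1 The Design Width

Let $g$ be a standard Gaussian vector in $\mathbb R^M$. For a vector $q$ with positive entries, define
$$w_q=\mathbb E\max_{\lambda\in\Lambda}\sum_{j=1}^M\frac{\lambda_jg_j}{\sqrt{q_j}},\qquad w=w(\Lambda)=\inf_{q>0,\ \sum_jq_j=1}w_q .$$
We call $w$ the *design width*. It depends only on $\Lambda$, and the minimization is a convex problem (Lemma 7).

**Theorem 1 (Convex losses).** Let $\Lambda$ be any nonnegative uncertainty set and let $D\ge1$. For every integer $n\ge2$,
$$\mathcal E_n^{\rm cvx}\le C\,\frac{w(\Lambda)+D}{\sqrt n}.$$
If $n\ge\max\{10^4M^2,\,2D^2\}$, then also
$$\mathcal E_n^{\rm cvx}\ge\frac1{12}\,\frac{w(\Lambda)+D}{\sqrt n}.$$

**Theorem 2 (Classification).** Let $\Lambda$ be any uncertainty set, possibly signed. For every $n\ge2M$,
$$\mathcal E_n^{\rm vc}\le C\,\frac{w(\Lambda)+\kappa\sqrt{d\log 2M}}{\sqrt n}.$$
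If $n\ge\max\{10^4\kappa^4M^4,\,d\}$, then also
$$\mathcal E_n^{\rm vc}\ge\frac1{20}\,\frac{w(\Lambda)+\kappa\sqrt d}{\sqrt n}.$$

Appendix C proves the upper bounds and Appendix D the lower bounds. For small $\varepsilon$, Theorem 1 says that $\Theta((w^2+D^2)/\varepsilon^2)$ samples are necessary and sufficient for excess risk $\varepsilon$. The term $D^2/\varepsilon^2$ is the cost of learning one distribution, so $w^2/\varepsilon^2$ is the price of fairness. The width term is already needed for affine losses in Theorem 1, and for a class of VC dimension one in Theorem 2.

### 4.2 Choice of Uncertainty Set

Suppose the cells form an $N\times A$ grid with $N$ and $A$ even. The risk of a client is the plain average of its row, and the risk of an attribute value is the plain average of its column. A *rectangle* is the product of half of the clients and half of the attribute values.

**Proposition 3.** On this grid, for $\rho>0$, the squared design widths are as follows, up to universal constants.

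| | Criterion | $w^2$ |
|---|---|---|
| 1 | Worst client | $N\log N$ |
| 2 | Worst attribute value | $A\log A$ |
| 3 | Worst average over a rectangle | $N+A$ |
| 4 | Worst of criteria 1–3 | $N\log N+A\log A$ |
| 5 | Average $+\ \rho\,$(client Disparity $+$ attribute Disparity) | $\rho^2(N+A)$ |
| 6 | Average $+\ \rho\,$(cell Disparity) | $\rho^2NA$ |
| 7 | Worst average over a quarter of the cells | $NA$ |
| 8 | Worst cell (the unified risk) | $NA\log(NA)$ |

The proof is in Appendix A. Criterion 3 covers every new client whose cell proportions are $\alpha_i\beta_k$ for probability vectors with $\alpha_i\le2/N$ and $\beta_k\le2/A$. So criterion 4 protects at all three levels at a cost that is additive in the two sides of the grid, while the unified set has a multiplicative cost. Criteria 3 and 7 have the same largest density ratio and the same $\chi^2$ radius, so neither quantity determines the price. Criteria 5 and 6 fall under Theorem 2 with $\kappa\le1+2\rho$.

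The theorems need no symmetry. For example, let client $i$ have $M_i\ge2$ cells, and average the clients' worst-cell risks with weights $\omega_i$. Let $w_i\asymp\sqrt{M_i\log M_i}$ be the width of the simplex on $M_i$ cells. Giving client $i$ a share $t_i$ of the samples yields width $\sum_i\omega_iw_i/\sqrt{t_i}$. Hölder's inequality then gives $w^{2/3}=\sum_i(\omega_iw_i)^{2/3}$.

### 4.3 Discussion: Small Samples

The restriction on $n$ in the lower bound of Theorem 1 is needed.

**Proposition 4.** For criterion 7 and $D=1$, we have $\mathcal E_n^{\rm cvx}\le Cn^{-1/4}$ for all $n\ge1$. Hence $\mathcal E_n^{\rm cvx}\le C(n/M^2)^{1/4}\,w/\sqrt n$.

The proof is in Appendix A. Thus $M^2$ is the correct order of the sample size from which the width governs every nonnegative set. We do not characterize $\mathcal E_n$ below this threshold, and we do not claim that the threshold in Theorem 2 is optimal.

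## 5 Algorithm and Optimization

Both algorithms alternate between updating group weights and updating the model. They minimize the number of samples, and we make no claim about communication rounds.

### 5.1 Updating the Group Weights

Fix a probability vector $q$ with $q_j\ge1/(2M)$ and $w_q\le\sqrt2\,w$. Lemma 7 provides one. Consider the following game for $t=1,\dots,T$.

1. The server chooses $\lambda_t\in\Lambda$.
2. The environment chooses $v_t\in[-1,1]^M$, possibly using the past and $\lambda_t$.
3. The server draws $j_t\sim q$ independently and observes $y_t\in[-1,1]$ with conditional mean $v_{t,j_t}$.

Put $\hat v_t=y_te_{j_t}/q_{j_t}$ and $S_t=\hat v_1+\dots+\hat v_t$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta=2\sigma e_j/q_j$, where $j\sim q$ and $\sigma$ is an independent uniform sign.

**Lemma 5.** For every uncertainty set and every $T\ge1$, some rule that is deterministic given the past observations satisfies
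$$\mathbb E\Big[\Phi\Big(\sum_tv_t\Big)-\sum_t\langle\lambda_t,v_t\rangle\Big]\le Cw\sqrt T. \tag{1}$$
If $T\ge M\log M$ and each $v_t$ is fixed before $\lambda_t$ is drawn, then (1) also holds for
$$\lambda_t\in\arg\max_{\lambda\in\Lambda}\ \langle\lambda,\ S_{t-1}+\zeta_1+\dots+\zeta_{T-t}\rangle, \tag{2}$$
with fresh perturbations at each step.

The proof is in Appendix B. Rule (2) needs one linear optimization over $\Lambda$ per step. We do not claim that the general rule is computationally efficient.

### 5.2 Convex Losses

**Algorithm 1.** Set $T=\lfloor n/2\rfloor$ and $\theta_1=0$. At step $t$:

1. Obtain $\lambda_t$ from Lemma 5.
2. Draw a cell from $\lambda_t$ and an example from that cell. Take a projected subgradient step with step size $D/\sqrt T$ to obtain $\theta_{t+1}$.
3. Draw $j_t\sim q$ and a fresh $z\sim P_{j_t}$. Report $y_t=\ell(\theta_t,z)$ to the weight rule.

Output the average of $\theta_1,\dots,\theta_T$.

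The model is trained on samples from $\lambda_t$, while the weights are trained on samples from $q$. This separation makes the two costs add.

### 5.3 Classification

A VC class need not be learnable online, so we use empirical risk minimization and reuse samples. Given $0<\varepsilon\le\kappa$, set
$$T=\Big\lceil\frac{w^2+\kappa^2\log 2M}{\varepsilon^2}\Big\rceil,\qquad m=\frac{\kappa^2d}{\varepsilon^2},\qquad \tau=\Big\lceil\frac{\varepsilon T}{\kappa}\Big\rceil,\qquad n_j(x)=\Big\lceil Tq_j+\frac{m|x|}{\kappa}\Big\rceil .$$
Cell $j$ has a pool of independent examples $z_{jk}$, $k\le n_j(\kappa)$, which are requested only when first needed. To estimate $\langle\lambda,L(h)\rangle$, give $z_{jk}$ the weight
$$\varphi_{jk}(\lambda)=\int_0^{\lambda_j}\frac{\mathbf 1\{k\le n_j(x)\}}{n_j(x)}\,dx . \tag{3}$$

**Algorithm 2.** Start with caps $c_j=\kappa/M$. At step $t$:

1. Obtain $\lambda_t$ from the deterministic rule of Lemma 5. Let $V_t=\{j:|\lambda_{t,j}|>c_j\}$ and $p_{t,j}=\operatorname{sign}(\lambda_{t,j})\mathbf 1\{j\in V_t\}$.
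2. Let $h_t$ minimize $\sum_{j\notin V_t}\sum_k\varphi_{jk}(\lambda_t)\ell(h,z_{jk})$ over $\mathcal H$. This uses at most the first $n_j(c_j)$ examples of cell $j$.
3. Draw $j_t\sim q$ and a fresh $z\sim P_{j_t}$. Report $y_t=(\ell(h_t,z)-3p_{t,j_t})/4$.
4. Multiply $c_j$ by $M^{1/\tau}$ for each $j\in V_t$.

Output the uniform distribution on $h_1,\dots,h_T$.

The term $-3p_t$ charges the weight player for exceeding a cap. A single use of (1) then bounds both the excess risk and the growth of the caps.

### 5.4 Optimality

The lower bounds come from a problem in which the model must cancel an unknown offset in every cell.

**Lemma 6.** Every uncertainty set contains a point $\bar\lambda$ with the following property. Let $0<r\le1$. Let $K$ be a compact subset of the hyperplane $\bar\lambda^\perp$ that contains all points of this hyperplane with $\|u\|_2\le r$. Suppose a sample from cell $j$ is a sign with unknown mean $b_j$. If $n\ge10^4\kappa^2M^2/r^2$, then every learner with budget $n$ and output $\hat u\in K$ satisfies
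$$\sup_b\Big\{\mathbb E\,\Phi(b-\hat u)-\min_{u\in K}\Phi(b-u)\Big\}\ge\frac{w}{2\sqrt n}.$$

The proof is in Appendix D. The instance must be fixed before the learner allocates its samples. We take $\bar\lambda$ to be the mean of the Gaussian maximizer under the optimal design. First-order optimality of that design makes this one choice hard for every allocation, including adaptive ones.

## 6 Conclusion

With on-demand sampling and large enough budgets, the statistical price of an uncertainty set is its design width. This holds up to universal constants for convex losses and nonnegative sets. For randomized classifiers and signed sets, a logarithmic gap remains on the VC term. The width can be evaluated before any data are collected, so it can guide the choice of the set. The small-sample regime and the communication cost for general sets remain open.

## References

- Agarwal, A.; Bartlett, P.; Ravikumar, P.; and Wainwright, M. 2012. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*.
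- Bai, H.; Sun, J.; Cheng, Q.; Wan, Y.; and Zhang, L. 2026. Group distributionally robust optimization over decentralized networks. arXiv:2610.29261.
- Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford.
- Caffarelli, L. 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Deng, Y.; Kamani, M.; and Mahdavi, M. 2020. Distributionally robust federated averaging. *NeurIPS*.
- Depersin, J.; and Lecué, G. 2022. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. *Probab. Theory Relat. Fields*.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Haghtalab, N.; Jordan, M.; and Zhao, E. 2022. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*.
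- Haghtalab, N.; Montasser, O.; and Qiao, M. 2025. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507.
- Hanashiro, R.; Shetty, A.; and Jaillet, P. 2026. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039.
- Hu, Y.; Zhang, S.; Chen, X.; and He, N. 2020. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*.
- Katz-Samuels, J.; Jain, L.; Karnin, Z.; and Jamieson, K. 2020. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*.
- Mohri, M.; Sivek, G.; and Suresh, A. T. 2019. Agnostic federated learning. *ICML*.
- Peng, B. 2024. The sample complexity of multi-distribution learning. *COLT*.
- Rakhlin, A.; Shamir, O.; and Sridharan, K. 2012. Relax and randomize: From value to algorithms. *NeurIPS*.
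- Rakhlin, A.; and Sridharan, K. 2016. BISTRO: An efficient relaxation-based method for contextual bandits. *ICML*.
- Soma, T.; Gatmiry, K.; Gupta, S.; and Jegelka, S. 2022. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669.
- Talagrand, M. 2021. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge.
- Williamson, R.; and Menon, A. 2019. Fairness risk measures. *ICML*.
- Zhang, F.; Kuang, K.; Liu, Y.; Chen, L.; Wu, C.; Wu, F.; Lu, J.; Shao, Y.; and Xiao, J. 2021. Unified group fairness on federated learning. arXiv:2111.04986.
- Zhang, L.; Zhao, P.; Zhuang, Z.-H.; Yang, T.; and Zhou, Z.-H. 2023. Stochastic approximation approaches to group distributionally robust optimization. *NeurIPS*.
- Zhang, Z.; Zhan, W.; Chen, Y.; Du, S.; and Lee, J. 2024. Optimal multi-distribution learning. *COLT*.

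## Appendix

We use the Bernstein, McDiarmid, Gaussian Poincaré, Sudakov–Fernique and Dudley inequalities in their textbook forms (Boucheron, Lugosi, and Massart 2013; Vershynin 2018).

### A. Properties of the Width

**Lemma 7.**

(a) On positive vectors, $x\mapsto w_x$ is convex and nonincreasing in each coordinate, and $w_{tx}=w_x/\sqrt t$.

(b) For $\lambda,\lambda'\in\Lambda$, we have $\|(\lambda-\lambda')/\sqrt x\|_2\le\sqrt{2\pi}\,w_x$ and $\|\lambda-\lambda'\|_1\le\sqrt{2\pi}\,w$.

(c) There are a probability vector $q^*$ and a map $g\mapsto\lambda(g)$, with values almost surely in $\Lambda$, with three properties. First, $w_x\le w$ for all positive $x\ge q^*$. Second, $\lambda_j(g)$ is nondecreasing in $g_j$. Third,
$$\mathbb E[\lambda_j(g)\,g_j]=w\,(q_j^*)^{3/2}\quad\text{for all }j. \tag{4}$$

*Proof.* (a) The function $F(s)=\mathbb E\Phi(sg)$ is convex, positively homogeneous and even in each coordinate. It is therefore nondecreasing in each $s_j\ge0$. Now $w_x=F(x^{-1/2})$, and $x_j^{-1/2}$ is convex and decreasing.

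(b) Centered jointly Gaussian variables satisfy $\mathbb E\max(X,Y)=\sqrt{\operatorname{Var}(X-Y)/(2\pi)}$. This gives the first bound. For a probability vector $q$, Cauchy–Schwarz gives $\|v\|_1\le\|v/\sqrt q\|_2$, and the second bound follows.

(c) Let $J$ be the set of coordinates that are not constant on $\Lambda$. Then $w_x$ depends only on $x_J$. By (b), it tends to infinity when $x_j\to0$ for some $j\in J$. Hence $w$ is attained at a probability vector $q^*$ that is positive on $J$ and zero elsewhere. The first property follows from (a).

Put $s_j=(q_j^*)^{-1/2}$ on $J$ and $s_j=1$ elsewhere. Let $\lambda_j(g)$ be the $j$th right partial derivative of $\Phi$ at $sg$. By convexity it is nondecreasing in $g_j$. Almost surely $\Phi$ is differentiable at $sg$, and then $\lambda(g)\in\Lambda$ and $\langle\lambda(g),sg\rangle=\Phi(sg)$.

Put $a_j=\mathbb E[\lambda_j(g)g_j]$. Then $a_j=0$ off $J$ and $\sum_ja_js_j=w$. Dominated convergence gives $\partial_jF(s)=a_j$. The Lagrange condition at $q^*$ says that $a_j(q_j^*)^{-3/2}$ is the same for all $j\in J$. Multiplying by $q_j^*$ and summing shows that this common value is $w$. ∎

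The design $q=(q^*+\mathbf 1/M)/2$ has the properties required in Section 5.1.

**Proof of Proposition 3.** Each criterion is invariant under permutations of rows and of columns. By convexity the uniform design is optimal, so $w=\mathbb E\Phi(\xi)$ with $\xi=\sqrt M g$.

The row averages of $\xi$ are independent $\mathcal N(0,N)$ variables, and the column averages are independent $\mathcal N(0,A)$ variables. The expected maximum of $k\ge2$ independent standard Gaussians is $\asymp\sqrt{\log k}$. This gives criteria 1, 2 and 8.

The three Disparities of $\xi$ have $\chi$ distributions with $N-1$, $A-1$ and $M-1$ degrees of freedom. This gives criteria 5 and 6.

For criterion 7, we have $\Phi(\xi)\le4\|\xi\|_1/M$, so $w\le4\sqrt M$. Splitting the cells into groups of four and taking the largest entry of each gives $w\gtrsim\sqrt M$.

For criterion 3, there are at most $2^{N+A}$ rectangles and each average has variance 4, so $w^2\lesssim N+A$. Conversely, fix half of the columns, pair the rows, and take from each pair the row with the larger average on those columns. These averages have variance $2N$, so $w\ge\sqrt{2N/\pi}$. Likewise $w\ge\sqrt{2A/\pi}$.

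Each of criteria 1–3 is at least the overall average, whose expectation is zero. So the width of criterion 4 lies between the largest of their widths and the sum of their widths. ∎

**Proof of Proposition 4.** We use nested stochastic gradients, as in Hu et al. (2020). For $v\in[-1,1]^M$,
$$\Phi(v)=\min_{|t|\le1}\Big\{t+\frac4M\sum_j(v_j-t)_+\Big\}.$$
Let $k=\lfloor\sqrt n\rfloor$. Draw a uniform cell and $k$ examples from it, with average loss $\hat L(\theta)$. The function $t+4(\hat L(\theta)-t)_+$ is convex and 5-Lipschitz in $(\theta,t)$. Its expectation is within $4/\sqrt k$ of the expression in braces at $v=L(\theta)$. Thus $k$ projected stochastic subgradient steps, with averaging, give excess risk $C/\sqrt k$ from $k^2\le n$ examples. The second claim follows from $w\asymp\sqrt M$. ∎

### B. Proof of Lemma 5

**Lemma 8 (Chaining).** Let $\mathcal F$ be a bounded subset of a Euclidean space. Put $W=\mathbb E\sup_{\varphi\in\mathcal F}\langle g,\varphi\rangle$, for $g$ standard Gaussian in that space, and $R=\sup_{\varphi\in\mathcal F}\|\varphi\|$. Let $d\ge1$ and $s_0=\lceil\log_2d\rceil$. Each $\varphi\in\mathcal F$ can be written as $\sum_{s\ge s_0}\varphi_s$, where the *link* $\varphi_s$ takes at most $2^{2^{s+1}}$ values as $\varphi$ varies, and
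$$\sum_s2^{s/2}\|\varphi_s\|\le C(W+R\sqrt d). \tag{5}$$
Suppose each link has a random variable $Z_s(\varphi_s)\ge0$ such that
$$\Pr\{Z_s(\varphi_s)>u\,b\,2^{s/2}\|\varphi_s\|\}\le2e^{-u2^s}\quad\text{for all }u\ge1.$$
Then $\mathbb E\sup_\varphi\sum_sZ_s(\varphi_s)\le Cb\,(W+R\sqrt d)$.

*Proof.* The majorizing measure theorem (Talagrand 2021) gives sets $\mathcal F_s\subset\mathcal F$ with $|\mathcal F_s|\le2^{2^s}$ and
$$\sup_{\varphi\in\mathcal F}\sum_{s\ge0}2^{s/2}\operatorname{dist}(\varphi,\mathcal F_s)\le CW.$$
Let $\Pi_s$ be a nearest-point map onto $\mathcal F_s$. Take $\varphi_{s_0}=\Pi_{s_0}\varphi$ and $\varphi_s=\Pi_s\varphi-\Pi_{s-1}\varphi$ for $s>s_0$. The triangle inequality gives (5).

For $u\ge4$, the probability that some link exceeds its threshold is at most $\sum_s2^{2^{s+1}}\cdot2e^{-u2^s}\le Ce^{-u}$. Outside this event, (5) bounds the supremum by $Cub(W+R\sqrt d)$. Integrate over $u$. ∎

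**Step 1: a bound for any set.** Let $\Lambda'\subset\mathbb R^M$ be compact and convex, with support function $\Phi'$. Define
$$U_k(S)=\mathbb E\,\Phi'(S+\zeta_1+\dots+\zeta_k).$$
Choose a subgradient $\lambda_t'\in\partial U_{T-t}(S_{t-1})$. It lies in $\Lambda'$, because $U_k(S+x)-U_k(S)\le\Phi'(x)$. We claim that
$$\mathbb E\Big[\Phi'\Big(\sum_tv_t\Big)-\sum_t\langle\lambda'_t,v_t\rangle\Big]\le2U_T(0). \tag{6}$$

Let $\mathbb E_t$ condition on everything before $j_t$ is drawn. The function
$$B(x)=U_{T-t}(S_{t-1}+x)-U_{T-t}(S_{t-1})-\langle\lambda'_t,x\rangle$$
is convex and nonnegative, and $B(0)=0$. Hence $B(yx)\le\frac12[B(2x)+B(-2x)]$ for $|y|\le1$. It follows that $\mathbb E_tB(\hat v_t)\le\mathbb E_tB(\zeta)$, that is,
$$\mathbb E_tU_{T-t}(S_t)-\langle\lambda_t',v_t\rangle\le U_{T-t+1}(S_{t-1}).$$
Summing over $t$ gives
$$\mathbb E\Big[\Phi'(S_T)-\sum_t\langle\lambda'_t,v_t\rangle\Big]\le U_T(0). \tag{7}$$

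Next let $\hat v_t'$ be a conditionally independent copy of $\hat v_t$. For every convex $f$,
$$\mathbb E_tf(v_t-\hat v_t)\le\mathbb E_tf\big(\sigma(\hat v'_t-\hat v_t)\big)\le\mathbb E_tf(2\sigma\hat v_t)\le\mathbb E_tf(\zeta).$$
The first step uses Jensen's inequality and symmetry, and the second uses convexity. The third holds because $y\mapsto\mathbb E_\sigma f(2\sigma ye_j/q_j)$ is even and convex. Apply this with $f(x)=U_{T-t}(\sum_{s<t}(v_s-\hat v_s)+x)$ for $t=T,\dots,1$. The result is
$$\mathbb E\,\Phi'\Big(\sum_tv_t-S_T\Big)\le U_T(0).$$
Together with (7) and the subadditivity of $\Phi'$, this proves (6).

**Step 2: truncation.** Fix $\lambda^\circ\in\Lambda$ and view $\mathcal F=\{(\lambda-\lambda^\circ)/q:\lambda\in\Lambda\}$ as a subset of $L^2(q)$. Then $W=w_q$, and $R\le\sqrt{2\pi}\,w_q$ by Lemma 7(b). Apply Lemma 8 with $d=1$ and truncate each link:
$$\varphi_s'=\varphi_s\,\mathbf 1\big\{|\varphi_s|\le\|\varphi_s\|\sqrt{T/2^s}\big\}.$$
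Then $\|\varphi_s-\varphi'_s\|_{L^1(q)}\le2^{s/2}\|\varphi_s\|/\sqrt T$. By (5), the point $\lambda^\circ+q\sum_s\varphi_s'$ is within $\delta=Cw/\sqrt T$ of $\lambda$ in $\ell_1$. Let $\Lambda'$ be the closed convex hull of all these points. Each of $\Lambda$ and $\Lambda'$ lies within $\ell_1$ distance $\delta$ of the other.

For independent signs $\sigma_t$ and cells $j_t\sim q$, put $Z_s(\varphi_s)=|\sum_{t\le T}\sigma_t\varphi'_s(j_t)|$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$Z_s(\varphi_s)\le\sqrt{2Tx}\,\|\varphi_s\|+\tfrac23x\,\|\varphi_s\|\sqrt{T/2^s}.$$
Taking $x=u2^s$ verifies the hypothesis of Lemma 8 with $b=3\sqrt T$. The contribution of $\lambda^\circ$ has mean zero, so
$$U_T(0)\le2\,\mathbb E\sup_\varphi\sum_sZ_s(\varphi_s)\le Cw\sqrt T.$$
Now play a point $\lambda_t\in\Lambda$ within $\delta$ of $\lambda'_t$. Replacing $\Phi'$ by $\Phi$ and $\lambda'_t$ by $\lambda_t$ in (6) costs at most $2T\delta$. This proves (1).

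**Step 3: rule (2).** Take $\Lambda'=\Lambda$. The conditional mean of (2) is a subgradient of $U_{T-t}$ at $S_{t-1}$. Since $v_t$ is fixed before the draw, (6) holds for this rule.

Let $k_j$ count the occurrences of cell $j$ among $T$ perturbations. Replace each sign by a Gaussian, at a cost of $\sqrt{\pi/2}$ by Jensen's inequality. The monotonicity of $F$ from Lemma 7(a) then gives
$$U_T(0)\le\sqrt{2\pi T}\;w_q\;\mathbb E\max_j\sqrt{k_j/(Tq_j)}.$$
Put $x=\min_jTq_j\ge\frac12\log M$. The binomial moment generating function gives $\mathbb E\exp(xk_j/(Tq_j))\le e^{2x}$. Hence $\mathbb E\max_jk_j/(Tq_j)\le2+(\log M)/x\le4$, and (1) follows. ∎

### C. Proofs of the Upper Bounds

**Theorem 1.** Let $\theta^*$ minimize $\Phi(L(\theta))$. The vector used in step 2 of Algorithm 1 has norm at most one. Its conditional mean is a subgradient of $\langle\lambda_t,L(\cdot)\rangle$ at $\theta_t$. Telescoping $\|\theta_t-\theta^*\|_2^2$ gives
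$$\mathbb E\sum_t\langle\lambda_t,L(\theta_t)-L(\theta^*)\rangle\le D\sqrt T.$$
Since $\Lambda$ is nonnegative, $\Phi$ is monotone. So the average iterate $\bar\theta$ satisfies $T\Phi(L(\bar\theta))\le\Phi(\sum_tL(\theta_t))$. Apply Lemma 5 with $v_t=L(\theta_t)$ and use $\langle\lambda_t,L(\theta^*)\rangle\le\Phi(L(\theta^*))$. This gives
$$\mathbb E\,\Phi(L(\bar\theta))-\Phi(L(\theta^*))\le(Cw+D)/\sqrt T,$$
and the algorithm uses $2T\le n$ examples. ∎

**Theorem 2.** We show that Algorithm 2 has expected excess risk at most $C\varepsilon$ and budget at most
$$M+C(w^2+\kappa^2d\log 2M)/\varepsilon^2. \tag{8}$$
For $n\ge2M$, choose $\varepsilon$ so that the second term of (8) equals $n/2$. If this requires $\varepsilon>\kappa$, the theorem is trivial, because every model has excess risk at most $2\kappa$.

*Uniform accuracy of the pools.* The weights (3) satisfy $\sum_k\varphi_{jk}(\lambda)=\lambda_j$ and $\sum_k|\varphi_{jk}(\lambda)|=|\lambda_j|$. As a vector indexed by $k$, the integrand in (3) has Euclidean norm $n_j(x)^{-1/2}$. Use Minkowski's inequality, first with $n_j(x)\ge Tq_j$ and then with $n_j(x)\ge m|x|/\kappa$. This gives
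$$\|\varphi(\lambda)-\varphi(\lambda')\|_2^2\le\sum_j\frac{(\lambda_j-\lambda_j')^2}{Tq_j},\qquad \|\varphi(\lambda)\|_2^2\le\sum_j\frac{4\kappa|\lambda_j|}m\le\frac{4\kappa^2}m .$$
So $\mathcal F=\{\varphi(\lambda):\lambda\in\Lambda\}$ has $R\le2\kappa/\sqrt m$, and $W\le w_q/\sqrt T$ by Sudakov–Fernique.

For a fixed array $\varphi$, put
$$Z(\varphi)=\sup_{h\in\mathcal H}\Big|\sum_{j,k}\varphi_{jk}\big(\ell(h,z_{jk})-L_j(h)\big)\Big|.$$
For every probability measure $\nu$ and $0<\eta\le1$, the class $\mathcal H$ has an $\eta$-cover in $L^2(\nu)$ of size $(C/\eta)^{Cd}$ (Vershynin 2018). Symmetrize, condition on the data, and apply Dudley's inequality with $\nu$ proportional to $\varphi_{jk}^2$. This gives $\mathbb EZ(\varphi)\le C\sqrt d\,\|\varphi\|_2$. McDiarmid's inequality gives
$$\Pr\{Z(\varphi)>\mathbb EZ(\varphi)+\sqrt{2x}\,\|\varphi\|_2\}\le e^{-x}.$$
Since $d\le2^s$ for $s\ge s_0$, Lemma 8 applies with $b=C$. The function $Z$ is a seminorm, so $\Xi=\sup_{\lambda\in\Lambda}Z(\varphi(\lambda))$ satisfies
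$$\mathbb E\,\Xi\le C\big(w/\sqrt T+\kappa\sqrt{d/m}\big)\le C\varepsilon. \tag{9}$$
The variable $\Xi$ is defined on the full pools, so (9) does not depend on which examples are requested.

*Excess risk.* Let $\mathrm{OPT}=\inf_\pi\Phi(L(\pi))$ and $\mu_t=\sum_{j\in V_t}|\lambda_{t,j}|=\langle\lambda_t,p_t\rangle$. For every $h$, the objective in step 2 is within $\Xi+\mu_t$ of $\langle\lambda_t,L(h)\rangle$. Also $\inf_h\langle\lambda_t,L(h)\rangle\le\mathrm{OPT}$. Therefore
$$\langle\lambda_t,L(h_t)-3p_t\rangle\le\mathrm{OPT}+2\Xi-\mu_t. \tag{10}$$
A cap equals $\kappa$ after $\tau$ increases and is never exceeded again. Thus $\|\sum_tp_t\|_\infty\le\tau$, and the output $\bar\pi$ satisfies
$$T\,\Phi(L(\bar\pi))\le\Phi\Big(\sum_t\big(L(h_t)-3p_t\big)\Big)+3\kappa\tau.$$
Apply Lemma 5 with $v_t=(L(h_t)-3p_t)/4$, and then use (9) and (10). Since $\varepsilon T/\kappa\ge\log 2M>1$, we have $\tau\le2\varepsilon T/\kappa$. Hence
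$$\mathbb E\big[\Phi(L(\bar\pi))-\mathrm{OPT}\big]+\frac1T\,\mathbb E\sum_t\mu_t\le2\,\mathbb E\,\Xi+\frac{Cw}{\sqrt T}+\frac{3\kappa\tau}T\le C\varepsilon. \tag{11}$$
Both terms on the left are nonnegative, so each is at most $C\varepsilon$.

*Budget.* Since $\tau\ge\log M$, we have $M^{1/\tau}-1\le2(\log M)/\tau$. A cap grows only when $c_j<|\lambda_{t,j}|$. By (11), the final caps satisfy
$$\mathbb E\sum_jc_j\le\kappa+\frac{2\log M}\tau\,\mathbb E\sum_t\mu_t\le C\kappa\log 2M.$$
The number of requests is at most $T+\sum_jn_j(c_j)\le2T+M+(m/\kappa)\sum_jc_j$. This gives (8). ∎

### D. Proofs of the Lower Bounds

The next lemma is the one-dimensional case of Caffarelli's theorem. We include a short proof.

**Lemma 9.** Let $f=e^{-V}$ be a smooth probability density on $\mathbb R$ with $V''\le x$ for some $x>0$. Let $Q$ be the increasing map that sends $\mathcal N(0,1)$ to $f$. Then $Q'\ge x^{-1/2}$.

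*Proof.* Rescale so that $x=1$. Let $\psi$ and $\Psi$ be the standard normal density and distribution function. Fix $z$, and put $t=Q(z)$ and $a=V'(t)$. Then $f(t+y)\ge f(t)e^{-ay-y^2/2}$ for all $y$. If $a\le z$, integrating over $y>0$ gives
$$1-\Psi(z)\ge f(t)\int_0^\infty e^{-zy-y^2/2}\,dy=f(t)\,\frac{1-\Psi(z)}{\psi(z)}.$$
If $a>z$, integrate over $y<0$ instead. In both cases $f(t)\le\psi(z)$, so $Q'(z)=\psi(z)/f(t)\ge1$. ∎

**Proof of Lemma 6.** Take $q^*$ and $\lambda(g)$ from Lemma 7. Put $\bar\lambda=\mathbb E\lambda(g)\in\Lambda$ and $\Phi_0(v)=\Phi(v)-\langle\bar\lambda,v\rangle$. The function $\Phi_0$ is nonnegative and vanishes on multiples of $\mathbf 1$. By Lemma 7(b) it is $\sqrt{2\pi}\,w$-Lipschitz in $\ell_\infty$. Since $K\subset\bar\lambda^\perp$, the excess risk equals
$$\Phi_0(b-\hat u)-\min_{u\in K}\Phi_0(b-u).$$
We bound its mean under the prior $b_j=\tanh\beta_j$, where the $\beta_j\sim\mathcal N(0,1/m_j)$ are independent and $m_j=n(q_j^*+1/M)$. Note that $\sum_jm_j=2n$ and $1/m_j\le M/n$.

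*Step 1: the learner.* Condition on the whole transcript, including the learner's internal randomness. Suppose cell $j$ was sampled $k_j$ times and the observed signs have sum $Y_j$. The learner's choices contribute no factor depending on $\beta$ to the likelihood. So the $\beta_j$ are conditionally independent, with densities proportional to
$$\exp\big(-m_j\beta_j^2/2+Y_j\beta_j-k_j\log\cosh\beta_j\big).$$
Put $x_j=m_j+k_j$. Since $(\log\cosh)''\le1$, Lemma 9 lets us write $\beta_j=Q_j(g_j)$, where $g$ is conditionally standard Gaussian and $Q_j(t)-t/\sqrt{x_j}$ is nondecreasing in $t$.

Two nondecreasing functions of one random variable have nonnegative covariance. Apply this in $g_j$ with the other coordinates fixed, and use (4). Conditionally on the transcript,
$$\operatorname{Cov}(\lambda_j(g),\beta_j)\ge\frac{\operatorname{Cov}(\lambda_j(g),g_j)}{\sqrt{x_j}}=\frac{w\,(q_j^*)^{3/2}}{\sqrt{x_j}}.$$
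We have $\Phi_0(\beta-\hat u)\ge\langle\lambda(g)-\bar\lambda,\ \beta-\hat u\rangle$. The output $\hat u$ is fixed by the transcript, and $\lambda(g)-\bar\lambda$ has conditional mean zero. Hence
$$\mathbb E[\Phi_0(\beta-\hat u)\mid\text{transcript}]\ge w\sum_{j:\,q_j^*>0}q_j^*\Big(\frac{x_j}{q_j^*}\Big)^{-1/2}\ge w\Big(\sum_jx_j\Big)^{-1/2},$$
where the last step is Jensen's inequality. The budget gives $\mathbb E\sum_jx_j\le3n$. A second use of Jensen's inequality yields
$$\mathbb E\,\Phi_0(\beta-\hat u)\ge w/\sqrt{3n}. \tag{12}$$

*Step 2: the benchmark.* The vector $u^*=\beta-\langle\bar\lambda,\beta\rangle\mathbf 1$ lies in $\bar\lambda^\perp$, and $\Phi_0(\beta-u^*)=0$. Moreover
$$\mathbb E\|u^*\|_2^2\le2(1+\kappa^2)M^2/n\le4\kappa^2M^2/n.$$
By Markov's inequality, $u^*\notin K$ with probability at most $4\cdot10^{-4}$. On that event use $u=0$.

Lemma 7(a,c) gives $\mathbb E\Phi_0(\beta)\le w/\sqrt n$. Lemma 7(b) and the Gaussian Poincaré inequality give $\operatorname{Var}\Phi_0(\beta)\le2\pi w^2/n$. So $\mathbb E\Phi_0(\beta)^2\le9w^2/n$, and Cauchy–Schwarz gives
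$$\mathbb E\min_{u\in K}\Phi_0(\beta-u)\le0.06\,w/\sqrt n. \tag{13}$$

*Step 3: from $\beta$ to $b$.* We have $|\beta_j-b_j|\le|\beta_j|^3/3$ and
$$\mathbb E\|\beta\|_\infty^3\le\Big(\sum_j\mathbb E\beta_j^6\Big)^{1/2}\le\sqrt{15}\,M^2n^{-3/2}.$$
Replacing $\beta$ by $b$ in both (12) and (13) therefore costs at most
$$\tfrac23\sqrt{30\pi}\;wM^2n^{-3/2}\le0.001\,w/\sqrt n.$$
Since $1/\sqrt3-0.061>1/2$, the lemma follows. ∎

**Lower bound in Theorem 1.**

*The width term.* Let $\Theta$ be the unit ball of $\bar\lambda^\perp$. Cell $j$ produces $z=(j,Y)$, where $Y$ is a sign with mean $b_j$. Let $\ell(\theta,z)=(Y-\theta_j)/2$. This loss is admissible, and $L(\theta)=(b-\theta)/2$. Lemma 6 with $r=\kappa=1$ gives $\mathcal E_n^{\rm cvx}\ge w/(4\sqrt n)$.

*The model term.* This is the standard hypercube argument (see Agarwal et al. 2012). Let $p=\lceil D^2\rceil\le n$, $a=D/\sqrt p\le1$, $\Theta=[-a,a]^p$ and $\ell(\theta,(x,y))=-y\theta_x$. In every cell, $x$ is uniform on $\{1,\dots,p\}$ and $y$ is a sign with $\mathbb E[y\mid x]=\delta\omega_x$. Here $\delta=\frac14\sqrt{p/n}$ and $\omega$ is uniform on $\{\pm1\}^p$. The excess risk is $(\delta/p)\sum_x(a-\omega_x\hat\theta_x)$.

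By the chain rule, flipping one $\omega_x$ changes the law of the transcript by at most $3n\delta^2/p=3/16$ in Kullback–Leibler divergence. By Pinsker's inequality the total variation distance is below $1/2$. So $\mathbb E[\omega_x\hat\theta_x]\le a/2$, and the expected excess risk is at least $\delta a/2=D/(8\sqrt n)$.

Finally, $\max\{w/4,D/8\}\ge(w+D)/12$. ∎

**Lower bound in Theorem 2.**

*The width term.* On the domain $\{0,1,\dots,M\}$, let $h_i(x)=1$ exactly when $x\in\{0,i\}$, for $i=1,\dots,M$. This class has VC dimension one.

With probability $1/2$, cell $j$ produces $(0,-Y)$, where $Y$ is a sign with mean $b_j$. Otherwise it draws $(x,y)$ with $x\ne0$ from a known law satisfying
$$\mathbb E[y\,\mathbf 1\{x=i\}]=\frac{\mathbf 1\{i=j\}-\bar\lambda_i}{1+\kappa},\qquad i=1,\dots,M.$$
Such a law exists: the absolute values of the right-hand sides sum to at most one, and any remaining mass can be given a uniform label. Direct calculation gives
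$$L(\pi)=\frac{b-u(\pi)}2,\qquad u(\pi)=\frac2{1+\kappa}\big(\pi-\langle\bar\lambda,\pi\rangle\mathbf 1\big)\in\bar\lambda^\perp.$$
Let $u\in\bar\lambda^\perp$ have $\|u\|_2\le1/(\kappa M)$, and let $\bar u$ be the mean of its coordinates. Then $\pi=\mathbf 1/M+\frac{1+\kappa}2(u-\bar u\mathbf 1)$ is a probability vector with $u(\pi)=u$. Each example can be simulated from at most one sign with mean $b_j$. So Lemma 6 applies with $K=\{u(\pi)\}$ and $r=1/(\kappa M)$, and gives $\mathcal E_n^{\rm vc}\ge w/(4\sqrt n)$.

*The model term.* Choose $s\in\{\pm1\}^M$ with $\Phi(s)=\kappa$, by taking the signs of a point of $\Lambda$ with largest $\ell_1$ norm. Let $\mathcal H$ consist of all sign functions on $\{0,\dots,d\}$ with $h(0)=1$. Its VC dimension is $d$.

The base distribution produces $(0,-1)$ with probability $1/2$, and otherwise follows the hypercube distribution above with $p=d$. Cell $j$ multiplies the label by $s_j$. Writing $\theta_x=\mathbb E_{h\sim\pi}h(x)$, we obtain
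$$\Phi(L(\pi))=\kappa\Big(\frac12-\frac\delta{2d}\sum_{x=1}^d\omega_x\theta_x\Big).$$
The same testing argument, with $a=1$, gives expected excess risk at least $\kappa\delta/4=\kappa\sqrt d/(16\sqrt n)$.

Finally, $\max\{w/4,\kappa\sqrt d/16\}\ge(w+\kappa\sqrt d)/20$. ∎
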